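# Which Greedification Operators Converge? A Converse to the Policy Improvement Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate policy iteration moves a policy part of the way toward the Boltzmann distribution over its action values. Reducing the reverse KL divergence to this target improves the policy, whereas reducing the forward KL may not. We ask whether such one-step failures matter in the long run, and show that they do. For every regular greedification operator, policy improvement is necessary as well as sufficient for convergence on all finite discounted MDPs. A violation at a single policy and target yields an MDP on which the iterates cycle, with a tabular policy and exact values. We then classify the analytic $f$-divergences. Gradient descent on softmax logits converges on every MDP if and only if the divergence is the reverse KL. For each of the others, there is one MDP and an open set of initial policies from which the values oscillate forever, however small the step sizes are, provided that their sum diverges.

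## 1 Introduction

Policy iteration evaluates a policy and then makes it greedy with respect to its own action values. It converges because of the policy improvement theorem, which says that the values never fall. Actor-critic methods keep this loop but greedify only partially. They take a step on a loss that measures the distance to a target policy, often the Boltzmann distribution over the action values.

Chan et al. (2021) compared two such losses. Reducing the reverse KL divergence (RKL) in every state improves the policy, as in Haarnoja et al. (2018), while reducing the forward KL divergence (FKL) can make it worse. Yet their experiments with discrete actions showed little difference between the two. They left open which conditions make approximate greedification converge, and what can be guaranteed for other divergences. Behind both questions is a more basic one: is improvement needed at all?

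There are reasons to think that it is not. Online learning gives guarantees for MDPs without monotone values (Even-Dar et al., 2009). Laroche and Tachet des Combes (2022) showed that a cross-entropy step toward the greedy action can lose value, and conjectured that it converges anyway. The familiar failures of policy iteration involve other defects, such as incomplete evaluation (Williams and Baird, 1993), function approximation (Bertsekas and Tsitsiklis, 1996), or shared parameters with the wrong state weighting (Nota and Thomas, 2020).

The closest work is Oren et al. (2025). They show that improvement alone does not imply convergence, since the improvements may be too small, and they give additional conditions that suffice for finite horizons. Our question is the opposite implication. Agrawal et al. (2026) show that a distillation step on an $f$-divergence need not improve the policy, which concerns a single step. For updates based on the RKL there is a substantial convergence theory (Mei et al., 2020; Cen et al., 2022; Liu et al., 2024; Zorba and Valko, 2026).

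We study greedification in isolation, with tabular policies, exact values, and every state updated at every step. We make two contributions.

1. We prove a converse to the policy improvement theorem. A regular operator converges on every finite MDP if and only if it never increases the RKL to its target (Theorem 2). The operator need not come from any loss.
2. We prove that the RKL is the only analytic $f$-divergence for which softmax gradient descent converges on every MDP (Theorem 3). For the others, including the FKL, the failure occurs on an open set of initial policies, and no step-size schedule removes it.

## 2 Problem Formulation

We consider finite MDPs with rewards $r$, transitions $P$ and discount $\gamma\in(0,1)$, regularized by entropy at a temperature $\tau>0$. Rescaling the rewards lets us take $\tau=1$.

Let $\mathcal P$ be the set of strictly positive distributions over actions. For a vector $q$, the Boltzmann distribution is $(\mathcal Bq)_a\propto e^{q_a}$. With $\mathcal H$ the entropy, define
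$$F(p,q)=\langle p,q\rangle+\mathcal H(p)=\log\sum_a e^{q_a}-\mathrm{KL}(p\,\|\,\mathcal Bq).$$
The soft values of a policy $\pi$ are the unique solution of
$$V^\pi(s)=F\big(\pi(s),Q^\pi(s,\cdot)\big),\qquad Q^\pi=r+\gamma PV^\pi. \tag{1}$$
The optimal policy $\pi^*$ is the unique policy with $\pi=\mathcal BQ^\pi$, and it maximizes the value of every state (Geist et al., 2019).

**Lemma 1 (Soft Policy Improvement; Haarnoja et al., 2018; Chan et al., 2021).** *If $\mathrm{KL}(\pi'(s)\|\mathcal BQ^\pi(s,\cdot))\le \mathrm{KL}(\pi(s)\|\mathcal BQ^\pi(s,\cdot))$ for all $s$, then $V^{\pi'}\ge V^\pi$ and $Q^{\pi'}\ge Q^\pi$.*

## 3 Approximate Greedification

### 3.1 General Operators

A greedification operator is a map $G:\mathcal P\times\mathcal P\to\mathcal P$. It takes a current distribution and a target, and it defines the iteration
$$\pi_{t+1}(s)=G\big(\pi_t(s),\mathcal BQ^{\pi_t}(s,\cdot)\big)\quad\text{for all }s. \tag{2}$$
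We call $G$ **regular** if it meets two conditions.

- **(R1)** $G$ is continuously differentiable. For every $b$, we have $G(b,b)=b$, and the Jacobian $\partial_1G(b,b)$ has spectral radius below one.
- **(R2)** If $b_t\to b\in\mathcal P$, then the iterates $p_{t+1}=G(p_t,b_t)$ converge to $b$ from every $p_0$.

Thus a regular operator learns any target that settles down, and does so at a locally linear rate when the target is fixed. We call $G$ **improving** if
$$\mathrm{KL}(G(p,b)\,\|\,b)\le \mathrm{KL}(p\,\|\,b)\quad\text{for all }p,b\in\mathcal P.$$
By Lemma 1 and the one-state case, this holds exactly when (2) never lowers a value in any MDP.

### 3.2 Greedification with an $f$-Divergence

Let $D_f(b\|p)=\sum_ap_af(b_a/p_a)$, where $f$ is convex and real-analytic on $(0,\infty)$, with $f(1)=0$ and the scaling $f''(1)=1$. Take $\pi_t(s)=\mathcal B\theta_t(s,\cdot)$. A gradient step on $D_f$, with the target held fixed, is
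$$\theta_{t+1}(s,a)=\theta_t(s,a)+\alpha_t\,p_a\big(g(W_a)-\langle p,g(W)\rangle\big). \tag{3}$$
Here $p=\pi_t(s)$, $W=\log(\mathcal BQ^{\pi_t}(s,\cdot)/p)$, and $g(x)=e^xf'(e^x)-f(e^x)$.

| Divergence | $g(x)$, up to a constant |
|---|---|
| RKL | $x$ |
| FKL | $e^x$ |
| Squared Hellinger | $2e^{x/2}$ |
| Jensen–Shannon | $2\log(1+e^x)$ |

Since $g'(x)=e^{2x}f''(e^x)$, the divergence is the RKL exactly when $g$ is affine. In every other case, analyticity gives
$$g(x)=g(0)+x+c_gx^d+O(x^{d+1}),\qquad c_g\ne0,\quad d\ge2. \tag{4}$$

## 4 Theoretical Results on Convergence

We state the results and explain their mechanisms here. The proofs are in Appendix A.

### 4.1 Policy Improvement Is Necessary

On a finite-horizon MDP with time included in the state, every regular operator converges. The targets in the last layer are fixed, so those policies converge by (R2), and backward induction handles the rest. Once states can be revisited, this is no longer true.

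**Theorem 2 (Converse to Policy Improvement).** *Let $G$ be regular. The iteration (2) converges to $\pi^*$ on every finite MDP with the given action set, from every positive initial policy, if and only if $G$ is improving.*

*If $G$ is not improving, there are a finite state space, a reward function and $c>0$ with the following property. For every $\gamma$ close enough to one, there are transitions and an initial policy for which the iterates are periodic and*
$$\limsup_{t\to\infty}\big(V^{\pi^*}(s)-V^{\pi_t}(s)\big)\ge\frac{c}{1-\gamma}\quad\text{at every state }s.$$
*This second statement needs (R2) only for constant targets.*

To see the idea, record the values of a state over $T$ iterations as a point in $\mathbb R^T$. Up to rewards and discounting, the Bellman equation says that each action's advantage points from that state into the convex hull of the others. We place the states on a large sphere, so each needs a periodic behavior of $G$ whose advantages all point inward. Small oscillations supply one for most directions. The exceptions are directions that measure a drop in value, and one violation of improvement covers all of these.

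**Example (the FKL with three actions).** Fix any $\alpha\in(0,1]$. The FKL step is $\theta\leftarrow\theta+\alpha(b-p)$. It satisfies (R1), and for a fixed target it converges, being gradient descent on a smooth convex loss.

Take $p=(0.8,0.1,0.1)$ and $b=(0.1,0.9-\epsilon,\epsilon)$. Since $0.8e^{-0.6\alpha}+0.1e^{0.9\alpha}+0.1<1$, the step raises $p_3$ by an amount bounded away from zero as $\epsilon\to0$. The RKL therefore rises by order $\log(1/\epsilon)$, and Theorem 2 gives a cycle.

### 4.2 Only the RKL Converges

In Theorem 2 the MDP depends on the operator, and hence on its step size. The cycle might also be unstable. For $f$-divergences we can remove both qualifications.

**Theorem 3 (Classification of $f$-Divergences).** *Consider the update (3), and call a sequence $\alpha_t\in(0,1]$ with $\sum_t\alpha_t=\infty$ a schedule.*

*(a) If $D_f$ is the RKL, then $\pi_t\to\pi^*$ for every finite MDP, all initial logits and every schedule.*

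*(b) Otherwise, there are a finite MDP with state-dependent action sets, a state $s$, and a nonempty open set of initial logits such that, from each of them and for every schedule,*
$$\limsup_{t\to\infty}V^{\pi_t}(s)-\liminf_{t\to\infty}V^{\pi_t}(s)\ge1.$$

Part (a) is a variant of known results for entropy-regularized policy gradient (Mei et al., 2020; Liu et al., 2024). We include a short proof for completeness.

Part (b) uses two consequences of a nonlinear $g$.

- Under a fixed target, one action's probability can overshoot its best level. The value rises and then falls, producing a pulse.
- A rapidly fluctuating target acts differently from its average. Suitable fluctuations can therefore push the policy back to where the pulse began.

We build an MDP in which the pulses keep a clock running, and the clock generates the fluctuations that reload the pulses.

## 5 Discussion and Conclusion

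Whatever loss is used to design a regular operator, a guarantee of convergence on all MDPs requires that its updates never increase the RKL. The one-step criterion studied by Chan et al. (2021) is therefore exactly the right one.

Other losses remain usable when the step is chosen to meet this criterion. For example, the mixture $p+\alpha(b-p)$ is a natural gradient step for the FKL in probability coordinates, and it is improving by convexity.

These are worst-case results. The MDPs are large and have discounts close to one, so they do not conflict with good performance of the FKL on benchmarks. We have not treated zero temperature or operators with memory, such as momentum. It also remains open how the smallest counterexample grows as a divergence approaches the RKL.

## Appendix A. Proofs

### A.1 Proofs for Section 4.1: Policy Improvement Is Necessary

If $G$ is improving, then $Q^{\pi_t}$ is nondecreasing by Lemma 1. It is bounded, so it has a limit $Q$. By (R2), $\pi_t\to\mathcal BQ$. Continuity gives $Q=Q^{\mathcal BQ}$, so the limit policy is $\pi^*$.

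For the converse, define the advantage vector
$$A(p,b)=\log b+\mathrm{KL}(p\|b)\mathbf 1 .$$
It equals $q-F(p,q)\mathbf 1$ whenever $\mathcal Bq=b$. Hence it is affine in $q$, and it satisfies $\mathcal BA=b$ and $F(p,A)=0$.

A **loop** is a sequence $(p_t,b_t)$, indexed by $t$ modulo $T$, with $p_{t+1}=G(p_t,b_t)$. Let $\mathcal Z$ be the zero-sum subspace of $\mathbb R^T$. A loop **opposes** $\nu\in\mathcal Z$ if every coordinate of $\sum_t\nu_tA(p_t,b_t)$ is negative. The next two lemmas prove Theorem 2.

**Lemma 4 (From Loops to an MDP).** *If $T\ge2$ and every nonzero $\nu\in\mathcal Z$ is opposed by some loop, then the periodic orbits in Theorem 2 exist.*

*Proof.* The vectors opposed by a given loop form an open set. By compactness, there is $\epsilon>0$ such that every closed $\epsilon$-ball in the unit sphere of $\mathcal Z$ is opposed by a single loop. Take a finite $\epsilon$-net $\{u_s\}$ of the sphere. Its indices are the states. Assign to $s$ a loop $(p^s_t,b^s_t)$ that opposes the ball around $u_s$.

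Let $r(s,a)$ be the time average of $A(p^s_t,b^s_t)_a$, and put $z_{s,a}(t)=A(p^s_t,b^s_t)_a-r(s,a)$. There is $c_1>0$ such that $\langle\nu,z_{s,a}\rangle\le-c_1$ on the ball around $u_s$, for all $s$ and $a$.

Suppose a unit vector $\nu\in\mathcal Z$ satisfies $\langle\nu,u_{s'}-u_s\rangle\le0$ for all $s'$. Then $u_s$ is a nearest net point to $\nu$, so $\langle\nu,z_{s,a}+c_1u_s\rangle\le0$. Farkas' lemma now gives coefficients $\rho_{sas'}\ge0$ with
$$z_{s,a}+c_1u_s=\sum_{s'\ne s}\rho_{sas'}(u_{s'}-u_s).$$

Set $M=c_1/(1-\gamma)$. Let $P(s'|s,a)=\rho_{sas'}/(\gamma M)$ for $s'\ne s$, and put the remaining probability on $s$. This is valid for $\gamma$ near one. With $V_t(s)=Mu_s(t)$,
$$r(s,a)+\gamma(PV_t)(s,a)-V_t(s)=r(s,a)+z_{s,a}(t)=A(p^s_t,b^s_t)_a .$$
So $V_t$ solves (1) for the policy $\pi_t(s)=p_t^s$, and its Boltzmann target is $b^s_t$. These policies therefore follow (2). Since $u_s$ is a zero-sum unit vector, $V_t(s)$ varies by at least $M/\sqrt T$ over a period. Finally, $V^{\pi^*}\ge V_t$ for all $t$. ∎

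**Lemma 5 (One Violation Suffices).** *If $G$ is regular and not improving, the hypothesis of Lemma 4 holds for all large $T$.*

*Proof.* Fix $p$, $b$ and $p'=G(p,b)$ with $\mathrm{KL}(p'\|b)>\mathrm{KL}(p\|b)$. Then
$$c_0=\min\{\mathrm{KL}(p'\|b)-\mathrm{KL}(p\|b),\ \mathrm{KL}(p'\|p)\}>0.$$
Let $J=\partial_1G(p,p)$. Differentiating the identity $G(x,x)=x$ gives $\partial_2G(p,p)=I-J$, which is invertible. By the implicit function theorem, any point near $p$ can be sent to any other point near $p$ in one step, using a target that is a $C^1$ function of the two.

*Step 1: loops that use the violation.* For $w\in[0,1]$, let $b^{(w)}=\mathcal B(w\log b+(1-w)\log p)$. Start with
$$(p_{-1},b_{-1})=(p,b),\qquad(p_0,b_0)=(p',b^{(w)}).$$
Then use the target $p$ until the policy is near $p$, steer exactly to $p$, and remain at $(p,p)$. Since $A$ is affine in $q$,
$$wA(p,b)+(1-w)A(p,p)-A(p',b^{(w)})\le-c_0\mathbf 1. \tag{5}$$

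Restrict $w$ to a finite grid so fine that rounding a weight to the grid changes $wA(p,b)+(1-w)A(p,p)$ by at most $c_0/3$. These finitely many sequences all rest at $(p,p)$ after some time $m\ge2$. For $T\ge m+3$ they close into loops, with advantages bounded independently of $T$.

Let $\mathcal D\subset\mathcal Z$ consist of the vectors with $\nu_0=-1$, $\nu_1=\dots=\nu_m=0$, and all other entries nonnegative. For $\nu\in\mathcal D$, take $w$ to be the rounding of $\nu_{-1}$. By (5), the weighted sum of advantages is at most $-2c_0/3$. Hence every vector within $\ell_1$ distance $\epsilon_1$ of $\mathcal D$ is opposed, for some $\epsilon_1>0$ independent of $T$.

*Step 2: small loops.* Fix $\nu\ne0$. A loop with $p_t=p+\epsilon y_t+o(\epsilon)$ has $b_t=p+\epsilon x_t+o(\epsilon)$, where
$$x_t=(I-J)^{-1}(y_{t+1}-Jy_t).$$
Require $\sum_t\nu_t\log b_t$ to be a multiple of $\mathbf 1$. The linearization of this constraint is $\sum_t\nu_tx_t=0$, or equivalently
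$$\sum_t(\nu_{t-1}I-\nu_tJ)y_t=0. \tag{6}$$
When $|\nu_{t-1}|$ is maximal, the matrix in this sum is invertible by (R1). So the constraint has full rank, and every solution of (6) is tangent to a curve of loops that satisfy it exactly.

Along such a curve, all coordinates of $\sum_t\nu_tA(p_t,b_t)$ agree. Averaging them under $p$ shows that their common value is
$$\sum_t\nu_t\big[\mathrm{KL}(p_t\|b_t)-\mathrm{KL}(p\|b_t)\big]=-\frac{\epsilon^2}{2}\sum_t\nu_t\big(2\langle y_t,x_t\rangle_p-\langle y_t,y_t\rangle_p\big)+o(\epsilon^2),$$
where $\langle y,x\rangle_p=\sum_ay_ax_a/p_a$.

Take a complex eigenvector $J\xi=\lambda\xi$ of unit norm for this inner product. Put $k=1/(1-\lambda)$ and $\omega=2\operatorname{Re}k-1$. Since $|\lambda|<1$, we have $\omega>0$. Apply the calculation to the real and imaginary parts of $y_t=u_t\xi$, and add the two quadratic forms. We find that $\nu$ is opposed if some $u\in\mathbb C^T$ satisfies
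$$\sum_t\zeta_tu_t=0\quad\text{and}\quad R(u):=\sum_t\nu_t\big[2\operatorname{Re}(k\bar u_tu_{t+1})-\omega|u_t|^2\big]>0, \tag{7}$$
where $\zeta_t=\nu_{t-1}-\lambda\nu_t$.

*Step 3: every direction is covered.* Suppose that (7) has no solution. Scale $\nu$ so that its positive entries sum to one, and shift time so that $\nu_0$ is its smallest entry. Then $|\zeta_t|\le2$.

The form $R$ is additive over vectors whose supports are at cyclic distance at least two. Two such vectors cannot both have $R>0$, because their span would contain a solution of (7). Also, testing $u=\zeta_j\mathbf 1_{\{i\}}-\zeta_i\mathbf 1_{\{j\}}$ for two such indices gives
$$\nu_i|\zeta_j|^2+\nu_j|\zeta_i|^2\ge0. \tag{8}$$

We have $R(\mathbf 1_{\{0\}})=-\omega\nu_0>0$. With $S_j=\nu_2+\dots+\nu_j$ and $S_1=0$, it follows that
$$0\ge R(\mathbf 1_{\{2,\dots,j\}})=S_{j-1}-\omega\nu_j\qquad(2\le j\le T-2).$$
So these $\nu_j$ are nonnegative, and $S_j\ge(1+1/\omega)S_{j-1}$. At most three entries are negative, so $\nu_0\le-1/3$. Since $S_{T-2}\le1$, we also get $S_m=o(1)$ as $T\to\infty$, uniformly in $\nu$.

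Now (8) with indices $0,2$ gives $\zeta_2=o(1)$. Thus $\nu_1=o(1)$ and $|\zeta_1|\ge1/4$. Next, (8) with indices $-1,1$ gives $\nu_{-1}\ge-o(1)$. So $\nu$ is within $\ell_1$ distance $o(1)$ of $\mathcal D$, and for large $T$ it is opposed by Step 1. ∎

### A.2 Proofs for Section 4.2: Convergence with the RKL

Fix a state with policy $p$ and target $b$. Put $\tilde W=W-\langle p,W\rangle\mathbf 1$, $\delta_a=\alpha p_a\tilde W_a$ and $Z=\langle p,e^\delta\rangle$, so the new policy is $p'=pe^\delta/Z$. Using $Z\log Z\ge Z-1\ge\langle p,\delta\rangle$ and $\langle p,\tilde W\rangle=0$,
$$\begin{aligned}Z\big[\mathrm{KL}(p\|b)-\mathrm{KL}(p'\|b)\big]&=\langle pe^\delta,\tilde W-\delta\rangle+Z\log Z\\&\ge\sum_ap_a(1-\alpha p_a)(e^{\delta_a}-1)\tilde W_a\ge0.\end{aligned}$$
By Lemma 1, $Q_t=Q^{\pi_t}(s,\cdot)$ is nondecreasing, so its increments are summable. The vector $D_t=Q_t-\theta_t(s,\cdot)$ satisfies
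$$D_{t+1}=\big(I-\alpha_t\operatorname{diag}p+\alpha_tpp^\top\big)D_t+Q_{t+1}-Q_t.$$

This matrix is stochastic, so the span of $D_t$, meaning its maximum minus its minimum, stays bounded. Hence all action probabilities stay above some $p_->0$. Every matrix entry is then at least $\alpha_tp_-^2$, so the matrix contracts spans by the factor $1-\alpha_tp_-^2$. Since $\sum_t\alpha_t=\infty$, the span of $D_t$ tends to zero. Thus $\pi_t\to\mathcal B(\lim Q_t)$, which is optimal as in Appendix A.1. ∎

### A.3 Proofs for Section 4.2: Oscillation with Every Other Divergence

We first show that MDPs can simulate a class of circuits, and then build a circuit that oscillates. Two classical ideas appear: separation of fast and slow variables (Tikhonov, 1952), and approximation of averaged controls by rapid switching (Warga, 1962).

#### A.3.1 Simulating a Circuit

Fix $r_0\in(0,1/20]$ such that $1/2<g'<3/2$ on $[-3r_0,3r_0]$. Call a vector **small** if its span is less than $r_0$. We take logits modulo constants, and write $F(\theta,q)$ for $F(\mathcal B\theta,q)$.

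A **unit** has logits $\theta$ and a positive integer $n_a$ for each action. Under an input $q$, it moves by
$$\dot\theta_a=X_a(\theta,q):=\frac{p_a}{n_a}\big(g(W_a)-\langle p,g(W)\rangle\big),\qquad p=\mathcal B\theta,\quad W=\log(\mathcal Bq/p).$$

A **circuit** consists of $N$ units and functions $H_{i,a}:\mathbb R^N\to\mathbb R$. Each $H_{i,a}$ is the supremum of a bounded family of affine functions
$$\ell(v)=\ell_0+\langle\rho,v\rangle,\qquad\rho_k\ge0\ \ (k\ne i),\qquad\sum_k\rho_k\le-1. \tag{9}$$
Its value vector $v(\theta)$ and its dynamics are defined by
$$F(\theta_i,H_i(v))=0,\qquad\dot\theta_i=X(\theta_i,H_i(v))\qquad\text{for all }i. \tag{10}$$

By (9), for small $\epsilon$ the map $v\mapsto(v_i+\epsilon F(\theta_i,H_i(v)))_i$ is a $(1-\epsilon)$-contraction in the sup norm. So $v(\theta)$ exists, is unique, and is locally Lipschitz. Moreover, a vector that solves the first equation up to an error $\epsilon'$ lies within $\epsilon'$ of $v(\theta)$.

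The circuit **oscillates robustly** if there are a starting point, $\epsilon_0>0$, a unit $i$ and numbers $v^-<v^+$ with the following property. Every path that starts within $\epsilon_0$ of that point, and follows (10) with velocity error at most $\epsilon_0$,

- stays in a fixed compact set on which all logits and inputs are small; and
- if continued forever, has $v_i\le v^-$ and $v_i\ge v^+$ at arbitrarily late times.

**Lemma 6 (Simulation).** *If some circuit oscillates robustly, then Theorem 3(b) holds.*

*Proof.* Replace each family (9) by a finite subfamily, and replace its supremum by $\beta^{-1}\log\sum_\ell e^{\beta\ell(v)}$. For fine subfamilies and large $\beta\ge2$, this approximates $H$ arbitrarily well on bounded sets. The Lipschitz bound and the contraction argument are unchanged. So the resulting values $\tilde v(\theta)$ and inputs are as close as we wish to the original ones.

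*The MDP.* Take $M$ large and $\gamma=1-1/(2M)$. The states are the units, one **relay** for each pair $(i,a)$, and an absorbing state with one action and zero reward.

- Action $a$ of unit $i$ appears in $Kn_{i,a}$ copies, each with reward $-\log(Kn_{i,a})$. It moves to its relay with probability $1/(\gamma\beta)$, and otherwise stays at $i$.
- That relay has one action for each $\ell$ in its finite family, with reward $\beta\ell_0$. This action moves to unit $k$ with probability
$$\gamma^{-1}\big[(1+\beta(1-\gamma))1_{k=i}+\beta\rho_k/M\big],$$
and otherwise moves to the absorbing state.

By (9), these are valid probabilities for large $M$.

Let $\theta_{i,a}$ be the logarithm of the total exponentiated logit of the copies. Let $y$ collect the centered relay logits, and put $v_i=V^\pi(i)/M$. Suppose first that copies have equal logits. Substitution in (1) gives
$$F(\theta_i,q_i)=0,\qquad q_{i,a}=\beta^{-1}F\big(y_{i,a},(\beta\ell(v))_\ell\big).$$
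The relay's target is $\mathcal B(\beta\ell(v))_\ell$, and (3) changes $\theta_i$ by $(\alpha_t/K)X(\theta_i,q_i)$. The integer $K$ enters these equations only through this step size.

*The relays track their targets.* Let $y^*(\theta)$ be the centered logits $\beta\ell(\tilde v(\theta))$. At $y=y^*(\theta)$, every relay equals its target, and the $q_i$ are the inputs of the smoothed circuit.

At this point, the derivative of each relay's $F$ in its own logits vanishes. Differentiating (1) therefore gives $\partial_yV=0$. So the Jacobian of the relay update direction is block diagonal, with blocks $-(\operatorname{diag}p-pp^\top)$. On centered vectors, its eigenvalues lie in $[-1,-2c_2]$ for some $c_2>0$, uniformly on the compact set.

Consequently, within a fixed neighborhood of $y^*$, and for every $\alpha_t\le1$,
$$|y_{t+1}-y^*(\theta_{t+1})|\le(1-c_2\alpha_t)|y_t-y^*(\theta_t)|+C\alpha_t/K. \tag{11}$$
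Thus the relays remain within $O(1/K)$ of $y^*$ if they start there.

*Unequal copies.* Suppose that the logits of copies differ by at most $\varsigma$. A copy with logit $z$ receives the increment $\alpha_t\psi(z)$, where
$$\psi(z)=p(z)\big(g(W(z))-\langle p,g(W)\rangle\big).$$
Here the normalizer, the target and the average are common to all copies and are held fixed. Smallness gives
$$\psi'(z)=p(z)\big(g(W(z))-\langle p,g(W)\rangle-g'(W(z))\big)\in[-2,0].$$
So differences between copies never grow. They perturb the values and rescaled velocities by $O(\varsigma)$, and add $O(\alpha_t\varsigma)$ to (11).

Now take $K$ large and $\varsigma$ small, and interpolate $\theta_t$ linearly in the time $\sum_t\alpha_t/K$. By induction on $t$, the path has velocity error at most $\epsilon_0$ and stays in the compact set. The conditions on the initial logits hold on a nonempty open set. Every schedule continues the path forever. Hence $V^{\pi_t}(i)$ oscillates by at least $M(v^+-v^-)/2$, which exceeds one for large $M$. ∎

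#### A.3.2 A Pulse That Can Be Reloaded

**Lemma 7 (Reloading).** *Assume (4). For some $n$, consider the three-action unit with multiplicities $(1,n,n)$. There are finitely many smooth solutions $\theta_j^*(t)$ with smooth inputs $q_j^*(t)$, all small and of a common period $T$, together with smooth $T$-periodic functions $e_j$ and rates $\rho_{jak}>0$, such that the following hold.*

1. *On some window $|t|\le\delta_0$, we have $e_j=0$, all inputs equal a constant $\bar q$, and all solutions equal a common path $\bar\theta$.*
2. *Write $A_j=q_j^*-F(\theta_j^*,q_j^*)\mathbf 1$ and $\bar A=A_j(0)$. For all $j$, $a$ and $t\notin T\mathbb Z$,*
$$\bar A_a+\sum_k\rho_{jak}\big(e_k(t)-e_j(t)\big)<A_{j,a}(t). \tag{12}$$
3. *In a fixed norm, nearby solutions with input $q_j^*$ approach $\theta_j^*$ at an instantaneous rate of at least some $c\in(0,1]$.*

*Proof.* Represent logits and inputs in the zero-sum plane. Let $Y(\theta,q)$ be the projection of $g(W)$ onto that plane. For each $\theta$, the velocity $X$ is an invertible linear function of $Y$.

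Choose an open ball $\mathcal N$ of small vectors around zero such that, on $\mathcal N\times\mathcal N$, the matrix $\partial_qY$ is invertible and $D_f(\mathcal Bq\|\mathcal B\theta)$ is strongly convex in $\theta$. Both hold near the origin because $g'(0)=1$. The unit follows the gradient flow of this loss in the quotient norm induced by $\sum_an_a\theta_a^2$. So property 3 holds for any periodic solution and input inside $\mathcal N$.

*Step 1: the average input does not determine the velocity.* We claim that the origin is interior to the convex hull of $\{(q,Y(0,q)):q\in\mathcal N\}$.

Otherwise, there are zero-sum vectors $\xi,\zeta$, not both zero, with
$$\langle\xi,q\rangle+\langle\zeta,Y(0,q)\rangle\ge0\quad\text{on }\mathcal N.$$
The average of this expression over permutations of $q$ is zero, so it vanishes identically. Swapping two coordinates $a,a'$ gives
$$(\xi_a-\xi_{a'})(W_a-W_{a'})+(\zeta_a-\zeta_{a'})\big(g(W_a)-g(W_{a'})\big)=0.$$
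The pair $(W_a,W_{a'})$ ranges over a neighborhood of zero, and $g$ is not affine there. Hence $\zeta=\xi=0$, a contradiction.

Finitely many points $q^l\in\mathcal N$ witness the claim. By continuity,
$$(\bar q,y)\in\operatorname{conv}\{(q^l,Y(\theta,q^l))\}_l \tag{13}$$
for all $\theta,\bar q,y$ in a neighborhood of zero. This neighborhood does not depend on $n$.

*Step 2: a peak.* Choose $\theta$ in that neighborhood so that $p=\mathcal B\theta$ has $p_2\ne p_3$. Take $\bar q=\theta+\epsilon(0,p_3,-p_2)$, modulo constants. Then $W_1=\langle p,W\rangle=O(\epsilon^2)$, while (4) gives
$$g(W_1)-\langle p,g(W)\rangle=-c_g\epsilon^d\big(p_2p_3^d+p_3(-p_2)^d\big)+O(\epsilon^{d+1}).$$
Fix a small $\epsilon$ for which this is nonzero.

In the limit $n=\infty$, only the first logit moves. The policy then crosses $p$ along a straight line, at nonzero speed. Along that line, $F(\cdot,\bar q)$ has negative second derivative, and its first derivative vanishes at $p$ because $W_1=\langle p,W\rangle$.

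This nondegenerate maximum persists for large finite $n$. Fix such an $n$. Let $\bar\theta(t)$ be the solution with input $\bar q$ that peaks at time zero, and put
$$\Phi(t)=F(\bar\theta(t),\bar q)-F(\bar\theta(0),\bar q).$$
The gradient of $F(\cdot,\bar q)$ is nonzero at the peak, so its strict sublevel set there is locally a connected half-disc. For small $\delta_0$, we can join $\bar\theta(3\delta_0)$ back to $\bar\theta(-3\delta_0)$ by a smooth arc in that set.

Traverse the arc slowly. This extends $\bar\theta$ to a closed path of period $T$, with $\Phi(t)<0$ for $t\notin T\mathbb Z$. By (13), at each time on the arc there is a distribution over the $q^l$ with mean input $\bar q$ and mean velocity $\dot{\bar\theta}$.

*Step 3: rapid switching.* Put $I=[2\delta_0,T-2\delta_0]$ and $\bar A=\bar q-F(\bar\theta(0),\bar q)\mathbf 1$. We claim that, for every probability measure $\nu$ on $I$, there is a smooth periodic solution $(\theta,q)$ in $\mathcal N$ that agrees with $(\bar\theta,\bar q)$ for $|t|\le2\delta_0$ and satisfies
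$$\int Z_a\,d\nu>0\quad\text{for all }a,\qquad Z:=q-F(\theta,q)\mathbf 1-\bar A. \tag{14}$$

Divide the return arc into time intervals of length $\Delta$. Use the input $\bar q$ on the first and last intervals, and on those of $\nu$-mass above $\sqrt\Delta$. These have total length $O(\sqrt\Delta)$. On each other interval, draw a constant input independently from the distribution at its left endpoint. Off the arc, use $\bar q$.

As $\Delta\to0$, Kolmogorov's maximal inequality shows that the running integral of $X(\bar\theta,q)-\dot{\bar\theta}$ tends uniformly to zero in probability. By Gronwall's inequality, the solution tends uniformly to $\bar\theta$. The integrals
$$\int\big[(q-\bar q)_a-\langle\mathcal B\bar\theta,q-\bar q\rangle\big]\,d\nu$$
have mean zero and variance $O(\sqrt\Delta)$. Therefore $\int Z_a\,d\nu\to-\int\Phi\,d\nu>0$ in probability.

Choose realizations along which these limits hold. Smooth their jumps on sets whose Lebesgue measure and $\nu$-measure tend to zero. On $[T-3\delta_0,T-2\delta_0]$, the solution is then $o(1)$-close to $\bar\theta$ in $C^1$. Blend it into $\bar\theta$ there with a fixed smooth cutoff. Since $\partial_qX$ is invertible, this requires only an $o(1)$ change of input. The path now closes exactly, which proves the claim.

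*Step 4: separation.* Probability measures on $I$ form a weakly compact set, so finitely many solutions suffice in (14). Equip the span of their functions $Z_a$ with an inner product. Integration against $\nu$ is represented by a nonzero vector $m_\nu$ in this span. The directions of these vectors form a compact set, and the conditions (14) give an open cover of it.

Take a fine finite net $\{e_j\}$ of the unit sphere. If $j$ minimizes $\int e_k\,d\nu$ over $k$, then $-e_j$ is close to the direction of $m_\nu$. For a fine enough net, one solution therefore satisfies (14) for all such $\nu$. Assign this solution to $j$, choosing arbitrarily if there is no such $\nu$.

For each $j$ and $a$, the convex set
$$\Big\{Z_{j,a}-\sum_k\rho_k(e_k-e_j):\rho\ge0\Big\}$$
contains a function that is strictly positive on $I$. Otherwise, Hahn–Banach would give a probability measure with $\int Z_{j,a}\,d\nu\le0$ and $\int(e_k-e_j)\,d\nu\ge0$ for all $k$, contrary to the assignment. This proves (12) on $I$, and a small perturbation makes all rates positive.

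For $|t|\le2\delta_0$, every $Z_a$ equals $-\Phi$, so every $e_j$ is a constant multiple of $\Phi$. Thus (12) extends from $t=2\delta_0$ to all $0<|t|\le2\delta_0$. Finally, multiply all the $e_j$ by a common smooth cutoff with values in $[0,1]$, equal to one on $I$ and zero for $|t|\le\delta_0$. Since $-\Phi>0$ away from zero, (12) is preserved. ∎

#### A.3.3 Wiring the Circuit

Measure time so that the period in Lemma 7 is $3$. Phases and distances between phases are taken modulo $3$.

**Cohorts.** A cohort contains one unit for each $j$ in Lemma 7, and has a phase offset $t_*$. Its **error** at phase $\phi$ is
$$\mathrm{err}=\max_j\|\theta_j-\theta_j^*(\phi-t_*)\|.$$
Let $\rho_-$ be the smallest rate, and let $\rho_+=\max_{j,a}\sum_k\rho_{jak}$. There is a constant $L>0$ with the following property. Suppose the error is sufficiently small and $|\phi-t_*|\le\delta_0$. Then changing the input $\bar q$ by at most
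$$\frac{\rho_+}{\rho_-}\max_{j,k}\big|F(\theta_j,\bar q)-F(\theta_k,\bar q)\big| \tag{15}$$
in each coordinate changes the velocity by at most $L\,\mathrm{err}$.

Fix $0<\delta\le\min\{\delta_0/2,\ 1/100,\ c/(8L)\}$. Choose $h>0$ so that (12) holds with margin $2h$ whenever $|t|\ge\delta$. Define the pulse
$$\Pi(t)=\max\{0,h+\Phi(t)\}\ \text{ for }|t|<\delta,\qquad\Pi(t)=0\ \text{ otherwise}.$$
Take finitely many cohorts, with offsets so dense that at every phase some cohort has $\Pi(\phi-t_*)\ge0.9h$.

**Clocks.** Add three two-action units, indexed by integers $m$ modulo $3$. By multiplying the cohorts' multiplicities by an integer $\mu$ and rescaling time, we can speed up the clocks by the factor $\mu$ while leaving the cohorts unchanged.

Fix $0<u_0<r_0/2$. With logit difference $x\in[-u_0,u_0]$ and input $(u,0)$, where $0\le u\le u_0$, a clock obeys $\dot x=\mu X_c(x,u)$. This velocity is increasing in $u$ and has the sign of $u-x$. For $x<u_0$, define the clock's **reading**
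$$\mathsf t(x)=\int_0^x\frac{dy}{\mu X_c(y,u_0)}.$$
It advances at unit speed when $u=u_0$. The function $F_c(x)=F((x,0),(u_0,0))$ is positive and has positive derivative for $x<u_0$.

Let $u(\phi)\in[0,u_0]$ be smooth and $3$-periodic, equal to $u_0$ on $[w,2]$ and to zero on $[2+w,3]$.

The remaining constants are chosen in this order: tolerances $\epsilon$ and $\sigma$; then $w$ and $\mu$; then $\kappa$, the function $\Gamma$, $\eta$ and $\Lambda$. Of the numbers, $\mu$ and $\Lambda$ are large and the others are small.

**Decoding the phase.** Let $\chi_1\ge0$ be smooth, zero below $h/5$ and one above $h/2$. Define a coarse phase by
$$\tilde\phi(v)=\frac3{2\pi}\arg\sum_j\chi_1(v_j)e^{2\pi\mathrm i\,t_*(j)/3},$$
where the sum is over all cohort units. If every such $v_j$ is within $h/10$ of $\Pi(\phi-t_*(j))$, the sum has modulus above $1/2$, and $|\tilde\phi-\phi|\le\delta$.

Choose a smooth function $\hat{\mathsf t}$ with $\hat{\mathsf t}(\kappa F_c(x))=\mathsf t(x)$ for readings in $[0.1,1.9]$. Choose a smooth $\chi_2\ge0$, supported in $[0.4,1.6]$, whose integer translates sum to one. The fine phase is
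$$\vartheta(v)=\sum_{m\in\mathbb Z}\chi_2(\tilde\phi(v)-m)\big(m+\hat{\mathsf t}(v_m)\big)\pmod 3.$$

Consider the finitely many functions $q^*_{j,a}(\vartheta-t_*)$, $e_j(\vartheta-t_*)$ and $u(\vartheta-m)$ of $v$. Extend them smoothly to the cube $[-2h,2h]^N$ from the region where the complex sum has modulus at least $1/2$. Choose $\Gamma(v)=C\sum_i(v_i+3h)^2$, with $C$ so large that adding $\Gamma$ makes each of them convex and increasing on the cube.

**The functions $H$.** For a cohort unit, with $k$ ranging over its cohort, set
$$\begin{aligned}H_{j,a}(v)=\max\Big\{&\bar A_a+h-v_j+\eta^{-1}\sum_k\rho_{jak}(v_k-v_j),\\&q^*_{j,a}(\vartheta-t_*)+\Gamma+\Lambda\big(\eta e_j(\vartheta-t_*)+\eta\Gamma-v_j\big)\Big\}.\end{aligned} \tag{16}$$
For clock $m$, define a gate $E_m(v)=\frac12\max_jv_j-h/8$. The maximum is over cohort units with $t_*-m\notin[0.25,1.75]$. Set
$$H_{m,a}(v)=\max\Big\{(u_0,0)_a-v_m/\kappa,\ \ (u(\vartheta-m),0)_a+\Gamma+\Lambda(E_m-v_m)\Big\}. \tag{17}$$

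On the cube, each $H$ is a maximum of finitely many smooth convex functions. Their gradients satisfy (9) when $\kappa\le1$, $\eta$ is small and $\Lambda$ is large. Taking the supremum of their tangent planes extends $H$ to $\mathbb R^N$ and defines a circuit.

Call clock $m$ **visible** at phase $\phi$ if $\phi-m\in[0.3,1.7]$. Call a configuration **$\phi$-admissible** if all cohort errors are at most $\epsilon$, all clocks have $|x_m|\le u_0$, and each visible clock reads within $2\sigma$ of $\phi-m$.

**Lemma 8 (The Wiring Works).** *In every $\phi$-admissible configuration, the solution $v$ of (10) has the following properties. Inputs are stated modulo constants.*

1. *Each cohort value is within $h/10$ of $\Pi(\phi-t_*)$.*
2. *The phase $\vartheta(v)$ is a convex combination of $m+\mathsf t(x_m)$ over the visible clocks.*
3. *Clock $m$ receives the input $(u(\vartheta-m),0)$.*
4. *A cohort unit receives $q_j^*(\vartheta-t_*)$ if $|\phi-t_*|\ge\delta$. Otherwise, its input is within (15) of $\bar q$.*

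*Proof.* Consider the box of vectors $v'$ whose cohort coordinates satisfy property 1, whose visible clock coordinates equal $\kappa F_c(x_m)$, and whose other clock coordinates lie in $[0,h]$. Property 2 holds throughout the box, so $|\vartheta(v')-\phi|\le2\sigma$.

Freeze $\vartheta$, $\Gamma$ and the gates at $v'$ in (16) and (17), and solve the value equation. By contraction, its solution $v$ is unique and continuous in $v'$. We show that $v$ lies in the box and has properties 3 and 4. Brouwer's theorem then gives a fixed point, which must be the unique solution of (10). For the cohort calculations, take $t_*=0$.

*A cohort with $|\phi|\ge\delta$.* Using only the second entry in (16) gives
$$v_j=\eta e_j(\vartheta)+\eta\Gamma+\frac{\Gamma+F(\theta_j,q_j^*(\vartheta))}{\Lambda}.$$
At this vector, the second entry is close to $A_{j,a}(\phi)$, and the first is close to $\bar A_a+h+\sum_k\rho_{jak}(e_k(\phi)-e_j(\phi))$. The errors are $O(\epsilon+\sigma)$, with constants depending only on Lemma 7, plus terms that vanish as $\eta\to0$ and $\eta\Lambda\to\infty$.

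The margin $2h$ makes the second entry larger. So this vector solves the equation, its inputs are $q_j^*(\vartheta)$, and $|v_j|\le h/10$.

*A cohort with $|\phi|<\delta$.* Here $q_j^*(\vartheta)=\bar q$ and $e_j(\vartheta)=0$. Write $F_j=F(\theta_j,\bar q)$ and $\bar F=F(\bar\theta(0),\bar q)$. Let $v_j$ and $v_k$ be the largest and smallest values in the cohort, and put $s=v_j-v_k$. Their equations imply
$$0\le F_j+\max\{h-\bar F-v_j-\rho_-s/\eta,\ \ \Gamma+\Lambda(\eta\Gamma-v_j)\},$$
$$0\ge F_k+\max\{h-\bar F-v_k,\ \ \Gamma+\Lambda(\eta\Gamma-v_k)\}.$$
Thus every cohort value lies between the minimum and maximum over $l$ of
$$\max\{h+F_l-\bar F,\ \ \eta\Gamma+(\Gamma+F_l)/\Lambda\}.$$
This gives property 1.

For $\Lambda\ge\rho_-/\eta$, subtracting the two inequalities gives $\rho_-s/\eta\le F_j-F_k$. Apart from $\bar q_a$, the only term of (16) that depends on $a$ has size at most $\rho_+s/\eta$. This gives property 4.

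*A clock with $\phi-m\in[0.2,1.8]$.* Here $u(\vartheta-m)=u_0$, so both entries in (17) give the required input, and
$$v_m=\max\{\kappa F_c(x_m),\ E_m+O(1/\Lambda)\}\in[0,h].$$
If the clock is visible, no cohort in its gate is pulsing. Then $E_m\le h/20-h/8<0$, so $v_m=\kappa F_c(x_m)$.

*Any other clock.* Some cohort in its gate has $v'_j\ge0.8h$, so $E_m>h/4$. The second entry in (17) gives $v_m=E_m+O(1/\Lambda)\in[h/5,h]$. At this value, the second entry is an advantage bounded independently of $\kappa$, whereas the first is at most $u_0-h/(5\kappa)$. For small $\kappa$, the second is larger, which gives property 3. ∎

#### A.3.4 The Circuit Oscillates

Let $\mathcal E_m$ be the compact set of configurations with
$$\mathsf t(x_m)=\tfrac12,\qquad\big|\mathsf t(x_{m-1})-\tfrac32\big|\le\sigma,\qquad|x_{m+1}|\le u_0/2,$$
and with all cohort errors at phase $m+\frac12$ at most $\epsilon/2$. We show that the circuit carries $\mathcal E_m$ into the relative interior of $\mathcal E_{m+1}$.

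Start in $\mathcal E_m$ and put $\phi=m+\mathsf t(x_m)$. While the configuration is $\phi$-admissible, Lemma 8 gives $\dot\phi=1$ and $|\vartheta-\phi|\le2\sigma$. The estimates below also show that admissibility persists throughout the passage.

*The clocks.* During this passage, clock inputs switch only for $\phi\in[m+1,m+1+w]$. Near those phases only clock $m$ is visible, so $\vartheta=\phi$. Hence each clock $m'$ receives exactly $u(\phi-m')$ throughout.

Clock $m+1$ stays in $[-u_0/2,u_0/2]$ until it switches on. During the switch it remains above $-u_0/2$, and its reading rises at speed at most one. Afterward, its reading differs from $\phi-m-1$ by at most
$$w+O(1/\mu)\le\sigma/2.$$
It therefore reaches the reading $\frac12$ after a time within $\sigma/2$ of one. At that moment, clock $m$ reads within $\sigma/2$ of $\frac32$. Clock $m-1$ has been off for at least a quarter of a time unit, so $|x_{m-1}|\le u_0/4$ for large $\mu$.

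*The cohorts.* Lemmas 7 and 8 give, for the upper right derivative,
$$\frac{d}{dt}\mathrm{err}\le\big(-c+L\,1_{|\phi-t_*|<\delta}\big)\mathrm{err}+C\sigma,$$
where $C$ depends only on Lemma 7. Since $2L\delta\le c/4$, the error stays below $e^{1/4}\epsilon/2+O(\sigma)<\epsilon$.

At the end, we switch to the phase read from clock $m+1$. This changes the reference solution by $O(\sigma)$. For $\sigma$ small relative to $\epsilon$, the new error is at most
$$e^{-c/2}\epsilon/2+O(\sigma)<\epsilon/2.$$

So every solution from $\mathcal E_m$ crosses the section $\mathsf t(x_{m+1})=\frac12$ transversally, at a relative interior point of $\mathcal E_{m+1}$. There are only three sets $\mathcal E_m$, and the vector field is locally Lipschitz. By compactness and Gronwall's inequality, paths with sufficiently small initial and velocity errors also reach $\mathcal E_{m+1}$, and stay close to exact solutions on the way.

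Such paths pass through the three sets forever, with small logits and inputs. By Lemma 8, on every round each cohort value falls below $0.2h$ and rises above $0.7h$. The circuit therefore oscillates robustly, and Lemma 6 proves Theorem 3(b). ∎
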